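# Income drawdown with a minimum guarantee and no borrowing: regularity, optimal feedback and behaviour at the safety level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a retiree who withdraws a fixed income from a fund invested in a Black and Scholes market with one risky asset. She pays quadratic running and terminal costs and must keep the final fund above a guaranteed level. Di Giacinto, Federico, Gozzi and Vigna proved that the value function is regular when short-selling is forbidden. They left open the case in which borrowing is forbidden too (problem P3).

We solve this problem for every leverage limit, every nonnegative guarantee below the target and every weight of the running cost. The value function is of class $C^{1,3}$ in the interior and is the unique classical solution of the Hamilton-Jacobi-Bellman equation. The optimal strategy is unique and in feedback form. Before the final time $T$, at a small distance $c$ from the safety level, the optimal risky investment is asymptotic to $\sigma^{-1}c\sqrt{2\log(1/c)/(T-t)}$, where $\sigma$ is the volatility.

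We also determine exactly when the leverage limit is costly. Without running cost, and under an explicit inequality on the parameters, the limit binds on at most one interval of wealth at each time. With running cost, an example shows that the binding set can be disconnected.

**J.E.L. classification:** C61, G11, G23.
**A.M.S. classification:** 91G10, 93E20, 35K55, 35R35.

**Keywords:** pension fund, decumulation phase, borrowing constraint, minimum guarantee, Hamilton-Jacobi-Bellman equation, free boundary.

## 1 Introduction

A member of a defined contribution pension scheme may postpone the purchase of an annuity and meanwhile draw an income from her fund. She usually wants a guarantee on the final annuity, and she usually cannot borrow in order to buy shares. This paper treats the two restrictions together.

Our starting point is [Di Giacinto, Federico, Gozzi & Vigna, 2010], hereafter [DFGV], published in revised form as [Di Giacinto, Federico, Gozzi & Vigna, 2014]. Those authors add a no short-selling constraint and a final capital requirement to the model of [Gerrard, Haberman & Vigna, 2004], and call the resulting problem (P2). Their main result (Theorem 4.19 and Corollary 4.20) is that its value function is a $C^{1,3}$ solution of the Hamilton-Jacobi-Bellman (HJB) equation. They construct the optimal strategy when there is no running cost, and in their simulations it often borrows heavily. The problem without borrowing, (P3), is stated there and left open.

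Related work covers parts of this problem. [Federico, Gassiat & Gozzi, 2015] obtain regularity and optimal feedbacks with a running utility of wealth, and [Ren, Wang, Wong & Yam, 2026] treat guarantees in a time-homogeneous model. Neither bounds the portfolio, nor do the exit problem of [Bai & Miao, 2026] and the numerical study of [Dadashi, 2018]. Cone constraints with terminal utility are covered by [Bian, Miao & Zheng, 2011], and borrowing constraints over an infinite horizon by [Zariphopoulou, 1994].

Two finite-horizon results are closer to ours. [Guan, Shi & Xu, 2022] find classical solutions and connected trading regions for a terminal quadratic cost, without withdrawals, when borrowing is allowed at a higher rate. [Miao & Bai, 2026] do the same for a terminal quadratic cost and control bounds independent of the state, without a state constraint. They also observe numerically that a running cost can create further regions. Problem (P3) combines a state constraint, a running cost and a control bound that depends on the state.

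We prove the following, for any upper bound on the share of wealth in the risky asset.

- The regularity theorem of [DFGV] remains true, and there is a unique optimal strategy, given by a feedback map. The guarantee is not reached before the final time, but is paid with positive probability (Theorem 3.6).
- At the safety level, the leading term of the optimal investment depends only on the volatility and the time to annuitization (Theorem 3.6).
- An explicit inequality decides whether the bound is costly (Corollary 4.1).
- Without running cost, and under condition (19), the bound binds between two $C^1$ curves (Theorem 4.2). For some parameters with running cost it binds on a disconnected set (Proposition 4.3).

The dual equation used in [DFGV] is no longer semilinear once borrowing is limited. We work in the original state variable and take as unknown the Hamiltonian divided by the marginal cost. Where the bound is slack, this is a multiple of the risk tolerance. Without running cost it then solves Black's equation, for which comparison methods are developed in [Källblad & Zariphopoulou, 2017]. Where the bound binds, it is a Kirchhoff-type transform of the risk tolerance, and the resulting equation has Lipschitz coefficients across the free boundary. Our barriers at the safety level are adapted from the goal-reaching strategy of [Kulldorff, 1993] and [Browne, 1999].

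Section 2 describes the model. Section 3 solves the HJB equation and the control problem. Section 4 studies the region where the bound binds, and Section 5 concludes. The Appendix contains the proof of Theorem 4.2.

## 2 The model

### 2.1 The financial market and the constraints

Fix $T,\sigma,\beta,b_0>0$, $r,\kappa\ge0$, $\rho\in\mathbb R$, $0\le S<F$ and a leverage limit $\ell\in(0,\infty]$. Let $B$ be a Brownian motion. If $\pi$ is the amount in the risky asset, the fund follows
$$dX(s)=[rX(s)+\sigma\beta\pi(s)-b_0]\,ds+\sigma\pi(s)\,dB(s),\qquad X(t)=x.$$
A strategy is admissible if it is square integrable, progressively measurable for the augmented filtration of $B(\cdot)-B(t)$, and
$$0\le\pi\le\ell X,\qquad X(T)\ge S.$$
The case $\ell=1$ is (P3). For $\ell=\infty$ the upper bound is dropped, and we obtain (P2).

Put $d(t)=b_0\int_0^{T-t}e^{rs}ds$. The safety level and the target are
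$$S(t)=e^{-r(T-t)}(S+d(t)),\qquad F(t)=e^{-r(T-t)}(F+d(t)).$$
For $S(t)\le x\le F(t)$, the retiree minimizes
$$\mathbb E\Big[\int_t^T\kappa e^{-\rho s}(F(s)-X(s))^2ds+e^{-\rho T}(F-X(T))^2\Big].$$

### 2.2 Reduction to a rectangle

As in [DFGV], Sections 4.1–4.3, set $Z(s)=e^{r(T-s)}X(s)-d(s)$. With $u(s)=\sigma e^{r(T-s)}\pi(s)$ and $k=\ell\sigma$, we have
$$dZ=u\,(\beta\,ds+dB),\qquad 0\le u\le K(s,Z),\qquad K(t,z):=k(z+d(t)).\tag{1}$$
Let $\tilde P$ be the Girsanov measure under which $B(s)+\beta s$ is a Brownian motion. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, $Z$ is a $\tilde P$-martingale. Hence $Z(T)\ge S$ forces $Z\ge S$ at all times. Switching to $u=0$ when $Z$ reaches $F$ preserves admissibility and does not increase the cost.

We may therefore restrict to controls satisfying (1) and $S\le Z\le F$. With $\eta(s)=e^{-\rho s-2r(T-s)}$, the value function is
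$$H(t,z)=\inf_uJ(t,z;u),\qquad J(t,z;u)=\mathbb E\Big[\int_t^T\kappa\eta(s)(F-Z(s))^2ds+\eta(T)(F-Z(T))^2\Big].\tag{2}$$
For $z\in\{S,F\}$ the only such control is $u=0$.

## 3 Dynamic programming for (P3)

The HJB equation on $[0,T)\times(S,F)$ and its boundary conditions are
$$h_t+\kappa\eta(t)(F-z)^2+\inf_{0\le u\le K(t,z)}\Big\{\tfrac12u^2h_{zz}+\beta uh_z\Big\}=0,\tag{3}$$
$$h(t,z)=J(t,z;0)\quad\text{if }t=T\text{ or }z\in\{S,F\}.\tag{4}$$
A *classical solution* is a function in $C([0,T]\times[S,F])\cap C^{1,2}([0,T)\times(S,F))$ satisfying (3)-(4). We proceed as follows.

(a) We derive an auxiliary equation and two barriers for it (Subsection 3.1).

(b) We solve it and recover a solution of (3) (Subsection 3.2).

(c) We find the behaviour of this solution at $z=S$ (Subsection 3.3).

(d) We solve the closed loop equation and identify the solution with $H$ (Subsection 3.4).

### 3.1 An auxiliary equation

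Write
$$\tau=T-t,\qquad \xi=z-S,\qquad D=F-z,\qquad \bar u=\beta(F-S).$$
We use the same letter for a function of $t$ and the corresponding function of $\tau$. Thus $K_z=k$, $K_\tau=kb_0e^{r\tau}$ and $K\ge k(\xi+b_0\tau)$.

For $U>0$ define
$$\Gamma(U)=\max_{0\le u\le K}\Big(2u-\frac{u^2}U\Big)=\begin{cases}U,&U\le K,\\ 2K-K^2/U,&U>K.\end{cases}\tag{5}$$
The maximum is attained at $U\wedge K$. The map $\Gamma$ is an increasing bijection onto $(0,2K)$, and its first derivatives in $(U,K)$ are locally Lipschitz. To $\Lambda=\Gamma(U)$ we associate
$$a=\Lambda\wedge K=U\wedge K,\qquad m=(\Lambda/K-1)^+\in[0,1),\qquad Q=\beta(1-m)/a=\beta/U.$$
If $\ell=\infty$, then $\Lambda=a=U$, $m=0$, and all terms with a factor $m$ are omitted. Checking the two cases in (5) gives
$$Q\Lambda=\beta(1-m^2),\qquad dQ=-\beta a^{-2}(d\Lambda-2m\,dK).\tag{6}$$

To motivate the next definition, let $h$ be a smooth solution of (3) with $p=-h_z>0$ and $h_{zz}>0$, and take $U=\beta p/h_{zz}$. The infimum in (3) equals $-\frac\beta2p\Lambda$. Differentiating (3) in $z$ shows that $w=\log p$ satisfies $w_z=-Q$ and $w_\tau=\Phi$, where $f=2\kappa\eta D/p$ and
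$$\Phi:=\tfrac\beta2(\Lambda_z-Q\Lambda)+f.$$
Thus $Q_\tau+\Phi_z=0$.

For any function $f$, we now define
$$\mathcal N_f[\Lambda]=\Lambda_\tau-\tfrac12a^2\Lambda_{zz}-\beta m(K\Lambda_z-k\Lambda)-2mK_\tau-\frac{a^2}\beta f\Big(Q-\frac1D\Big).\tag{7}$$
By (6),
$$\mathcal N_f[\Lambda]=-\frac{a^2}{\beta}(Q_\tau+\Phi_z)\qquad\text{whenever }f_z=f(Q-1/D).\tag{8}$$

**Lemma 3.1.** *Let $U>0$ be differentiable once in $\tau$ and twice in $z$, and put $\gamma=k-KU_z/U$. Where $U\ne K$,*
$$\frac{U^2}{a^2}\mathcal N_f[\Gamma(U)]=U_\tau-\tfrac12a^2U_{zz}+\mathbf 1_{\{U>K\}}U\gamma(\gamma+\beta m)-fU\Big(1-\frac U{\beta D}\Big).\tag{9}$$

**Proof.** For $U<K$ this is (7). For $U>K$, put $\vartheta=K/U=1-m$ and substitute in (7) the identities
$$\Lambda_\tau=2mK_\tau+\vartheta^2U_\tau,\qquad K\Lambda_z-k\Lambda=-\frac{K^2\gamma}U,\qquad \Lambda_{zz}=\vartheta^2U_{zz}-\frac{2\gamma^2}U.\qquad\square$$

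**Lemma 3.2.** *Let $M_0=1+\beta/k$, $M=M_0e^{\beta^2\tau}$ and*
$$\underline\Lambda=\beta\Big(\frac1D+\frac M\xi\Big)^{-1},\qquad \overline\Lambda=\Gamma(\beta D).$$
*Then $\underline\Lambda<K$ and $\underline\Lambda\le\overline\Lambda\le\bar u$. For every $f\ge0$ we have $\mathcal N_f[\underline\Lambda]\le0\le\mathcal N_f[\overline\Lambda]$ almost everywhere.*

**Proof.** We have $\underline\Lambda<\beta\xi/M_0<K$ and $\underline\Lambda\le\beta D$. This gives the first claims. For $U=\beta D$ we have $\gamma>0$, so (9) is nonnegative.

For $q=1/D+M/\xi$ one computes
$$qq_{zz}-2q_z^2=\frac{2M}{D\xi}\Big(\frac1D+\frac1\xi\Big)^2.\tag{10}$$
Therefore $U=\beta/q$ satisfies
$$U_\tau-\tfrac12U^2U_{zz}=-\frac{\beta^3M}{\xi q^2}\Big[1-\frac{(1/D+1/\xi)^2}{Dq^3}\Big]\le0,$$
because $Dq\ge1$ and $M\ge1$. The last term of (9) is nonpositive too. $\square$

### 3.2 Existence and regularity

Let $W^{1,2}_q$ be the Sobolev space with one time derivative and two space derivatives in $L^q$. On a rectangle, $W^{1,2}_2$ embeds compactly in $C$. For $q>3$, $W^{1,2}_q$ embeds compactly in the space of functions that are continuous together with their $z$-derivative.

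We use three standard facts about a linear, uniformly parabolic operator $\mathcal A$ in nondivergence form with bounded coefficients on a rectangle. See [Lieberman, 1996], Chapters IV and VII, and [Ladyzhenskaya, Solonnikov & Ural'tseva, 1968], Chapter IV.

- **(L1)** If $v\in W^{1,2}_2$, $v\le0$ on the parabolic boundary, and $\mathcal Av\le0$ a.e. on $\{v>0\}$, then $v\le0$.
- **(L2)** If the leading coefficient is continuous, the Cauchy–Dirichlet problem with bounded right side and data in $W^{1,2}_\infty$ has a unique solution. It lies in $W^{1,2}_q$ for all $q<\infty$.
- **(L3)** Away from the lateral sides, bounded solutions satisfy a Hölder estimate that requires no continuity of the coefficients. They also satisfy $W^{1,2}_q$ estimates that depend on the modulus of continuity of the leading coefficient. Both hold up to $\tau=0$ if the initial datum has bounded second derivative. If the coefficients and the right side are locally Hölder continuous, the solution is $C^{1,2}$ for $\tau>0$.

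Let $A>0$ solve $A_\tau=-\beta^2A+\kappa\eta$ with $A=e^{-\rho T}$ at $\tau=0$. Put $\bar f=\max\kappa\eta/A$.

**Proposition 3.3.** *There is a function $\Lambda$ on $[0,T]\times(S,F)$ which belongs to $W^{1,2}_q([0,T]\times I)$ for every $q<\infty$ and every compact interval $I\subset(S,F)$, and has the following properties. It satisfies $\underline\Lambda\le\Lambda\le\overline\Lambda$, it equals $\overline\Lambda$ at $\tau=0$, and $\mathcal N_f[\Lambda]=0$ a.e., where*
$$f=\frac{\kappa\eta}Ae^{-E},\qquad E(\tau,z)=\int_z^F\Big(Q-\frac1D\Big)dz'.\tag{11}$$

The bounds on $\Lambda$ are equivalent to
$$0\le Q-1/D\le M/\xi.\tag{12}$$
In particular $E$ is finite and continuous, and $0\le f\le\bar f$.

**Proof.** *Step 1: approximating data.* For large $n$ let $\mathcal O_n=[0,T]\times[S+\frac1n,F-\frac1n]$ and
$$U_n(z)=\beta\Big(\frac1D+\frac1{n\xi-1+(nM_0)^{-1}}\Big)^{-1}.$$
We have $n\xi-1+(nM_0)^{-1}\ge\xi/M_0$ on $\mathcal O_n$, with equality at $\xi=1/n$. Hence $\underline\Lambda\le\Gamma(U_n)\le\overline\Lambda$. On both lateral sides $U_n<K$ and $U_n\le\beta\xi$. Moreover $U_n\to\beta D$ locally in $C^2$. Finally $U_n''<0$, by (10) with $\xi$ translated and $M=1/n$.

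*Step 2: a fixed point.* Given $v\in C(\mathcal O_n)$, put $\hat v=(v\vee\underline\Lambda)\wedge\overline\Lambda$ and compute $a,m,Q$ from $\hat v$. Define $f$ by (11), with upper limit $F-1/n$. By (L2) we can solve
$$\Lambda_\tau-\tfrac12a^2\Lambda_{zz}-\beta mK\Lambda_z=-\beta km\hat v+2mK_\tau+\frac{a^2}\beta f\Big(Q-\frac1D\Big),\tag{13}$$
with $\Lambda=\Gamma(U_n)$ on the parabolic boundary.

The coefficients and the right side are bounded, and $a\ge\min_{\mathcal O_n}\underline\Lambda>0$, uniformly in $v$. Multiply the equation for $\Lambda-\Gamma(U_n)$ by minus its second space derivative and integrate. Gronwall's lemma gives a $W^{1,2}_2$ bound independent of $v$. So the map $v\mapsto\Lambda$ has relatively compact range in $C(\mathcal O_n)$. It is continuous, because the coefficients depend continuously on $v$ in the uniform norm and the linear problem has a unique solution. Schauder's theorem gives a fixed point $\Lambda_n$.

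On $\{\Lambda_n>\overline\Lambda\}$ we have $\hat v=\overline\Lambda$. There, the operator on the left of (13), applied to $\Lambda_n-\overline\Lambda$, equals $-\mathcal N_f[\overline\Lambda]\le0$. By (L1), $\Lambda_n\le\overline\Lambda$. In the same way $\Lambda_n\ge\underline\Lambda$. Thus the truncation is inactive and $\mathcal N_{f_n}[\Lambda_n]=0$, where $f_n$ is the function $f$ associated with $\Lambda_n$.

*Step 3: the limit.* On $[0,T]\times I$ the equations (13) are uniformly parabolic, with bounds independent of $n$. The Hölder estimate in (L3) makes their leading coefficients equicontinuous. Hence $(\Lambda_n)$ is bounded in each $W^{1,2}_q([0,T]\times I)$. A subsequence converges weakly in these spaces, and locally uniformly together with its $z$-derivative. By (12) and dominated convergence, $f_n\to f$. The limit has all the required properties. $\square$

From now on $\Lambda$ denotes this limit.

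**Proposition 3.4.** *Let $p=2ADe^E$, $w=\log p$ and $h=\int_z^Fp\,dz'$. For $\tau>0$ and $S<z<F$ we have $\Lambda,w\in C^{1,2}$ and $h\in C^{1,3}$, and*
$$w_z=-Q,\qquad w_\tau=\Phi.\tag{14}$$
*The function $h$ solves (3), with the infimum attained at $a$. It is continuous on $[0,T]\times(S,F]$ and equals $e^{-\rho T}D^2$ at $\tau=0$.*

**Proof.** The identity $w_z=-Q$ is immediate. By (8), $Q_\tau+\Phi_z=0$ a.e. The function $\Phi$ is continuous, and $Q=1/D$ at $\tau=0$. Hence
$$E(\tau,z)-E(\tau,z')=\int_0^\tau[\Phi(s,z)-\Phi(s,z')]\,ds.$$
Average over $z'\in(F-2\delta,F-\delta)$ and let $\delta\to0$. By the barriers, $m=0$ near $F$, and $\Lambda/D\to\beta$ and $E\to0$ as $z\to F$, uniformly in $\tau$. So the average of $\Lambda_z$ tends to $-\beta$. The average of $\Phi$ then tends to $-\beta^2+\kappa\eta/A=A_\tau/A$. This proves $w_\tau=\Phi$.

Thus $w$ and $f=2\kappa\eta De^{-w}$ are $C^1$, and (L3) gives $\Lambda\in C^{1,2}$. By (6), $Q$ is $C^1$, so $w\in C^{1,2}$.

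We can rewrite (14) as $p_\tau=\frac\beta2(p\Lambda)_z+2\kappa\eta D$. Integrate in both variables, using $p\Lambda\to0$ at $F$:
$$h(\tau,z)=e^{-\rho T}D^2+\int_0^\tau\Big(\kappa\eta D^2-\tfrac\beta2p\Lambda\Big)ds.$$
Since $h_z=-p$ and $h_{zz}=pQ$, the remaining claims follow from (5). $\square$

### 3.3 Behaviour at the safety level

Let $\mathcal I$ be the standard normal density composed with the standard normal quantile function. On $(0,1)$ we have
$$0<\mathcal I<1,\qquad \mathcal I\mathcal I''=-1,\qquad (\mathcal I')^2\le2\log(1/\mathcal I).$$
The function $\mathcal I$ vanishes at $0$ and $1$, and $\mathcal I(v)\sim v\sqrt{2\log(1/v)}$ as $v\downarrow0$. Put $\mathcal I_L(\xi)=L\,\mathcal I(\xi/L)$. Then $\mathcal I_L\mathcal I_L''=-1$, and the asymptotic behaviour of $\mathcal I_L$ at $0$ does not depend on $L$.

**Proposition 3.5.** *As $\xi\downarrow0$, uniformly for $\tau$ in compact subsets of $(0,T]$,*
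$$\Lambda\sim\xi\sqrt{\frac{2\log(1/\xi)}\tau},\qquad w\sim\beta\sqrt{2\tau\log(1/\xi)}.\tag{15}$$

**Proof.** Fix a small $\tau_0>0$ and write $s=\tau-\tau_0$.

*Step 1: the bound is slack near $S$.* For $\tau\ge\tau_0$ we have $K\ge kb_0\tau_0$. So the coefficients associated with $\Lambda_n$ satisfy $a\ge c_0\Lambda_n$ and $0\le mK\le\bar u$, and
$$(\Lambda_n)_\tau\le\tfrac12a^2(\Lambda_n)_{zz}+\beta mK(\Lambda_n)_z+C\Lambda_n,$$
where $c_0,C>0$ do not depend on $n$.

Let $\psi=C_1\xi^{1/2}s^{-1/4}$. On $\{\Lambda_n>\psi\}$ we have $a\ge c_0\psi$ and $\xi/\sqrt s\le\bar u^2/C_1^2$. Hence, on this set,
$$\frac{\xi\sqrt s}\psi\Big(\psi_\tau-\tfrac12a^2\psi_{zz}-\beta mK\psi_z-C\psi\Big)\ge\frac{c_0^2C_1^2}8-\frac{\bar u^2}{4C_1^2}-\Big(\frac{\beta\bar u}2+C(F-S)\Big)\sqrt T.$$
Choose $C_1$ so large that the right side is positive and $\psi\ge\beta\xi$. Then $\Lambda_n\le\psi$ on the lateral sides, and also for small $s$. By (L1), $\Lambda_n\le\psi$, and so $\Lambda\le\psi$.

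As $\tau_0$ is arbitrary, $\Lambda\to0$ as $\xi\downarrow0$, uniformly on compact subsets of $(0,T]$.

*Step 2: the upper estimate.* By Step 1, there is $\delta>0$ such that $\Lambda<K$ on the strip $\{\tau\ge\tau_0,\ \xi\le\delta\}$. If $f\le\omega$ on this strip, then
$$\Lambda_\tau\le\tfrac12\Lambda^2\Lambda_{zz}+\omega\Lambda.$$
Choose $L>\delta$ with $\mathcal I_L(\delta)\ge\bar u\sqrt T$. For $\varepsilon>0$ let $\psi=e^{\omega s}(s^{-1/2}\mathcal I_L(\xi)+\varepsilon)$. Where $\Lambda>\psi$, concavity of $\psi$ gives
$$\psi_\tau\ge\tfrac12\psi^2\psi_{zz}+\omega\psi\ge\tfrac12\Lambda^2\psi_{zz}+\omega\psi.$$
We have $\Lambda\le\psi$ at $\xi=\delta$, for small $\xi$, and for small $s$. So (L1) applies on a compact subrectangle. Letting $\varepsilon\to0$, we get
$$\Lambda\le e^{\omega T}(\tau-\tau_0)^{-1/2}\,\mathcal I_L(\xi)\quad\text{on the strip.}\tag{16}$$

First take $\omega=\bar f$. Since $Q=\beta/\Lambda$ on the strip, (16) shows that $E\to\infty$ as $\xi\downarrow0$. Hence $f\to0$, uniformly on compact subsets of $(0,T]$. By shrinking $\delta$ we may therefore take any $\omega>0$ in (16). Letting $\omega,\tau_0\to0$ gives the upper half of the first relation in (15).

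*Step 3: the lower estimate.* Put
$$g(\tau)=\Big(4(k+\beta)^2+8\log^+\frac1{kb_0\tau}\Big)\mathbf 1_{\{\tau<\tau_0\}},\qquad \theta(\tau)=\Big(\tau_0+\tau+\int_0^\tau g\Big)^{-1/2},$$
with $g=0$ if $\ell=\infty$. For small $\tau_0$ we have $\theta\ge1$ on $[0,\tau_0]$. Choose $L,\xi_1\in(0,(F-S)/4)$ with
$$L\le\sqrt{\tau_0}\,\min\{1,\ kb_0\tau_0,\ \bar u/2\}.$$
Consider $U=\theta(\tau)\mathcal I_L(\xi-\xi_1)$ for $\xi_1<\xi<\xi_1+L$. Then $U\le\beta D$, and $U<K$ for $\tau\ge\tau_0$. Since $\theta'=-\frac12\theta^3(1+g)$ and $U_{zz}=-\theta^2/U$,
$$U_\tau-\tfrac12(U\wedge K)^2U_{zz}\le-\tfrac12\theta^2gU.$$
Where $U>K$, we have $\tau<\tau_0$ and $\mathcal I=U/(\theta L)\ge kb_0\tau$. There
$$\gamma(\gamma+\beta m)\le(k+\beta+\theta|\mathcal I'|)^2\le\tfrac12\theta^2g.$$
The set $\{U=K\}$ is null, by strict concavity. So (9) yields $\mathcal N_f[\Gamma(U)]\le0$ a.e.

The difference $v=\Gamma(U)-\Lambda$ is nonpositive at $\tau=0$. It is negative near the two lateral sides, where $U\to0$ and $\Lambda\ge\underline\Lambda$. Away from these sides, $\Gamma(U)$ lies in $W^{1,2}_2$ and has bounded space derivatives. With $f$ fixed, the coefficients of (7) are locally Lipschitz in the unknown. Subtraction therefore gives
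$$v_\tau\le\tfrac12a^2v_{zz}+\beta mKv_z+C|v|,$$
with $a,m$ computed from $\Lambda$. By (L1), $v\le0$.

Letting $\xi_1\to0$, we get $\Lambda\ge\theta(\tau)\mathcal I_L(\xi)$ for $\tau\ge\tau_0$ and $\xi<L$. As $\tau_0\to0$, $\theta(\tau)^{-2}\to\tau$ uniformly. This proves the first relation in (15). The second follows by integrating $w_z=-\beta/\Lambda$ near $S$. $\square$

### 3.4 The verification theorem and the optimal feedback strategy

**Theorem 3.6.** *Let $0\le S<F$, $\kappa\ge0$ and $\ell\in(0,\infty]$.*

*(1) The value function $H$ is the unique classical solution of (3)-(4). On $[0,T)\times(S,F)$ it is of class $C^{1,3}$, with $H_z<0<H_{zz}$ and*
$$\frac1{F-z}\le-\frac{H_{zz}}{H_z}\le\frac1{F-z}+\frac{(1+\beta/k)e^{\beta^2(T-t)}}{z-S}.$$

*(2) Let $G=(-\beta H_z/H_{zz})\wedge K$. For every $(t,z)\in[0,T)\times(S,F)$, the equation*
$$dZ^*=G(s,Z^*)(\beta\,ds+dB),\qquad Z^*(t)=z,$$
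*has a unique strong solution, and $u^*=G(\cdot,Z^*)$ is the unique optimal control. Almost surely $S<Z^*<F$ on $[t,T)$ and $Z^*(T)<F$. Moreover $P(Z^*(T)=S)>0$.*

*(3) As $z\downarrow S$, uniformly for $t$ in compact subsets of $[0,T)$,*
$$G(t,z)\sim(z-S)\sqrt{\frac{2\log\frac1{z-S}}{T-t}},\qquad \log(-H_z(t,z))\sim\beta\sqrt{2(T-t)\log\tfrac1{z-S}}.\tag{17}$$

**Proof.** We return to the time variable $t$. We use $h$ and $w$ from Proposition 3.4 and set $G=a$. We shall prove that $h=H$.

*Step 1: $h\le H$.* Let $z\in(S,F)$, and let $u$ be admissible with state $Z$. The control $(1-\varepsilon)u$ has state $(1-\varepsilon)Z+\varepsilon z$, which stays in a compact subset of $(S,F)$. It is admissible, because $K$ is affine in $z$ and nonnegative. Itô's formula, (3) and the continuity of $h$ give $h(t,z)\le J(t,z;(1-\varepsilon)u)$. Now let $\varepsilon\to0$.

*Step 2: the closed loop equation.* The map $G=\Lambda\wedge K$ is bounded. It is locally Lipschitz in $z\in(S,F)$, uniformly in $t\in[0,T]$. So there is a unique strong solution up to the first of $T$ and the exit time from $(S,F)$, and it has a limit at that time.

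By (6) and (14), the process $Y(s)=w(s,Z^*(s))$ satisfies
$$dY=-\Big[\tfrac12\beta^2(1-m)^2+\beta km+f\Big]ds-\beta(1-m)\,dB.\tag{18}$$
The coefficients are bounded, so $Y$ has a finite limit at that time too. But $w\to-\infty$ at $F$, uniformly on $[0,T]$. By (15), $w\to+\infty$ at $S$, uniformly on compact subsets of $[0,T)$. Hence $Z^*$ does not reach $F$ on $[t,T]$, nor $S$ on $[t,T)$. In particular $u^*$ is admissible.

*Step 3: optimality.* By (3), the process
$$h(s,Z^*(s))+\int_t^s\kappa\eta\,(F-Z^*)^2ds'$$
is a nonnegative local martingale on $[t,T)$. The function $h$ is decreasing in $z$ and continuous on $[0,T]\times(S,F]$. Therefore
$$\liminf_{s\uparrow T}h(s,Z^*(s))\ge\eta(T)(F-Z^*(T))^2,$$
also on $\{Z^*(T)=S\}$. Fatou's lemma gives $h(t,z)\ge J(t,z;u^*)$. Thus $h=H$ and $u^*$ is optimal. The interior regularity, the bounds in (1) and statement (3) now follow from Proposition 3.4, (12) and (15).

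The admissible controls form a convex set, and $J$ is convex, strictly so in $Z(T)$. Hence all optimal controls give the same $Z(T)$. Since $Z$ is a $\tilde P$-martingale, they coincide.

*Step 4: the boundary value problem.* For every admissible control, the martingale property and the Cauchy–Schwarz inequality give
$$\mathbb E[Z(s)-S]\le e^{\beta^2T/2}\sqrt{(F-S)(z-S)}.$$
Hence $0\le H(t,S)-H(t,z)\le C\sqrt{z-S}$. So $H$ is continuous on the closed rectangle and satisfies (4).

Let $h^1,h^2$ be classical solutions. A positive maximum of $h^1-h^2-\varepsilon(T-t)$ would lie in $[0,T)\times(S,F)$. There $h^1_t\le h^2_t-\varepsilon$, $h^1_z=h^2_z$ and $h^1_{zz}\le h^2_{zz}$, contradicting (3). This proves uniqueness.

*Step 5: the guarantee is paid.* The diffusion $Z^*$ is nondegenerate in $(S,F)$. By the support theorem [Stroock & Varadhan, 1972], at any fixed $t_1\in(t,T)$ it lies in any given open subinterval with positive probability.

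Put $w_*=\log(2\eta(T)(F-S))$. On $\{Z^*(T)>S\}$ we have $Y(T-)<w_*$. By (18), the conditional mean of $|Y(T-)-Y(t_1)|$ given the past at $t_1$ is at most a constant $C$. By (15), the event $\{Y(t_1)>w_*+2C\}$ has positive probability. Given this event, Markov's inequality shows that $Y(T-)>w_*$ with probability at least $1/2$. $\square$

**Remark 3.7.** In the original variables, with $c=x-S(t)$, the first relation in (17) reads
$$\pi^*(t,x)\sim\frac c\sigma\sqrt{\frac{2\log(1/c)}{T-t}}.$$
The right side does not involve the Sharpe ratio, the target, the discount rate, the running cost or the leverage limit. For $\ell=\infty$ and $\kappa=0$ it can also be derived from the explicit solution in [DFGV], whose Proposition 5.5 shows that the feedback map is not Lipschitz. The second relation in (17) gives the rate in their condition (44), $H_z(t,S+)=-\infty$.

## 4 The region where the borrowing constraint binds

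In this section $\ell<\infty$. The constraint binds strictly on
$$\mathcal B(t)=\{z\in(S,F):-\beta H_z/H_{zz}>K\}=\{z\in(S,F):\Lambda>K\}.$$
By Theorem 3.6, $\mathcal B(t)$ is contained in $\{\beta(F-z)>K(t,z)\}$, and for $t<T$ it stays away from $S$. We write $H^\infty,G^\infty$ for the value function and the feedback map of (P2).

**Corollary 4.1.** *If $\beta(F-S)\le kS$, then $H=H^\infty$. Otherwise $H>H^\infty$ at every point of $[0,T)\times(S,F)$.*

**Proof.** In the first case $G^\infty\le\beta(F-z)\le K$, so the optimal control of (P2) is admissible.

In the second case, recall that $G^\infty$ extends continuously to $t=T$ with value $\beta(F-z)$. Hence $G^\infty>K$ on some rectangle $(t_1,T)\times(z_1,z_2)$. By the support theorem, the optimal state of (P2) spends positive time there with positive probability. So the optimal control for $\ell$ differs from the unique optimal control of (P2), and it has a strictly larger cost. $\square$

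The simulations in [DFGV] use $\beta=1/3$, $\sigma=0.15$ and $F\ge9S/4$. The ban on borrowing is therefore costly for each of their three risk profiles.

**Theorem 4.2.** *Let $\kappa=0$ and $\beta(F-S)>kS$, and assume*
$$9\beta(\beta+2k)(F-S)\le8b_0.\tag{19}$$
*The times $t<T$ with $\mathcal B(t)\ne\emptyset$ form an interval with right endpoint $T$. On this interval $\mathcal B(t)=(z_-(t),z_+(t))$, where $z_\pm$ are $C^1$ and $S<z_-<z_+<F$.*

**Proof.** See the Appendix. $\square$

For example, with $\ell=1$, $\beta=0.2$ and $\sigma=0.15$, condition (19) holds if $F-S\le8.8\,b_0$. It does not hold for the parameters simulated in [DFGV]. The next result shows that no single-interval rule is valid for all parameters.

**Proposition 4.3.** *Take $\ell=T=S=1$, $F=2$, $r=4$, $b_0=12$ and $\rho=0$. Let $\sigma=1/(100\beta)$ and $\kappa=e^{-0.4\beta^2}$. For all large $\beta$, the set $\mathcal B(0)$ is disconnected.*

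These parameters also satisfy the condition $F<b_0/r$ imposed in [DFGV].

**Proof.** Here $d(s)=3(e^{4(1-s)}-1)$, so $160.7<d(0)<160.9$ and $\int_0^1d<38$. A point $z$ belongs to $\mathcal B(0)$ exactly when $Q<\beta/K$ at time $t=0$, and
$$0.61\beta^2<\beta/K(0,z)<0.62\beta^2.\tag{20}$$
Below, $c,C>0$ do not depend on $\beta$.

Under any admissible control the drift of $Z$ is at most $(2+d(s))/100$. This is less than $2$, and its integral is less than $0.4$. By Jensen's inequality,
$$H(0,3/2)\ge10^{-2},\qquad H(0,z)\ge c\kappa(2-z)^3.$$

Let $\delta=10^{-3}$. Starting from $2-\delta$, use $u=\sigma$ until $Z$ leaves $(1,2)$, and $u=0$ afterwards. Before the exit,
$$Z(s)=2-\delta+\frac{s+B(s)/\beta}{100}.$$
So $Z(1)=2$ unless $\min_{[0,1]}B\le-0.9\beta$. That event has probability at most $e^{-0.405\beta^2}$. Hence $H(0,2-\delta)\le2\kappa$. We also have $H\le2$ everywhere.

Let $z_1=5/4$, $z_2=3/2$, $z_3=2-\delta/2$, $z_4=2-\delta/4$ and $p=-H_z(0,\cdot)$. Convexity and $H(0,2)=0$ give
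$$c\le p(z_2)\le p(z_1)\le C,\qquad c\kappa\le p(z_4)\le p(z_3)\le C\kappa.$$
Since $Q=-(\log p)_z$, the averages of $Q$ over $(z_1,z_2)$ and $(z_3,z_4)$ are bounded independently of $\beta$. Its average over $(z_2,z_3)$ is at least $0.8\beta^2-C$. By (20), for large $\beta$ both outer intervals meet $\mathcal B(0)$, while the middle one is not contained in it. $\square$

## 5 Conclusions and further research

Problem (P3) has a classical value function and a unique optimal feedback strategy, with or without running cost. Before the final time, the leverage limit is slack near the safety level and does not affect the leading term of the optimal investment there.

The description of the binding region is not complete. We do not know whether condition (19) can be removed when $\kappa=0$ and $F<b_0/r$, nor how many components can occur when $\kappa>0$. Controlled withdrawals and an optimal annuitization time are also left open.

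## References

[Bai & Miao, 2026] Bai L., and Miao L., *Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control*, arXiv:2609.15581, 2026.

[Bian, Miao & Zheng, 2011] Bian B., Miao S., and Zheng H., *Smooth value functions for a class of nonsmooth utility maximization problems*, SIAM Journal on Financial Mathematics, **2**, 727–747, 2011.

[Browne, 1999] Browne S., *Reaching goals by a deadline: digital options and continuous-time active portfolio management*, Advances in Applied Probability, **31**, 551–577, 1999.

[Dadashi, 2018] Dadashi H., *Optimal investment-consumption problem post-retirement with a minimum guarantee*, arXiv:1803.00611, 2018.

[Di Giacinto, Federico, Gozzi & Vigna, 2010] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks No. 155, 2010.

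[Di Giacinto, Federico, Gozzi & Vigna, 2014] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Income drawdown option with minimum guarantee*, European Journal of Operational Research, **234**, 610–624, 2014.

[Federico, Gassiat & Gozzi, 2015] Federico S., Gassiat P., and Gozzi F., *Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation*, Finance and Stochastics, **19**, 415–448, 2015.

[Gerrard, Haberman & Vigna, 2004] Gerrard R., Haberman S., and Vigna E., *Optimal investment choices post retirement in a defined contribution pension scheme*, Insurance: Mathematics and Economics, **35**, 321–342, 2004.

[Guan, Shi & Xu, 2022] Guan C., Shi X., and Xu Z.Q., *Continuous-time Markowitz's mean-variance model under different borrowing and saving rates*, arXiv:2201.00914, 2022.

[Källblad & Zariphopoulou, 2017] Källblad S., and Zariphopoulou T., *On the Black's equation for the risk tolerance function*, arXiv:1705.07472, 2017.

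[Kulldorff, 1993] Kulldorff M., *Optimal control of favorable games with a time limit*, SIAM Journal on Control and Optimization, **31**, 52–69, 1993.

[Ladyzhenskaya, Solonnikov & Ural'tseva, 1968] Ladyzhenskaya O.A., Solonnikov V.A., and Ural'tseva N.N., *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.

[Lieberman, 1996] Lieberman G.M., *Second Order Parabolic Differential Equations*, World Scientific, Singapore, 1996.

[Miao & Bai, 2026] Miao L., and Bai L., *Stochastic linear–quadratic control with interval constraints*, arXiv:2612.12381, 2026.

[Ren, Wang, Wong & Yam, 2026] Ren Z., Wang S., Wong T.K., and Yam S.C.P., *Retirement planning with minimum guarantees for both beneficiaries and fund managers*, arXiv:2610.06504, 2026.

[Stroock & Varadhan, 1972] Stroock D.W., and Varadhan S.R.S., *On the support of diffusion processes with applications to the strong maximum principle*, Proceedings of the Sixth Berkeley Symposium, Vol. III, 333–359, 1972.

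[Zariphopoulou, 1994] Zariphopoulou T., *Consumption-investment models with constraints*, SIAM Journal on Control and Optimization, **32**, 59–85, 1994.

## Appendix

### Proof of Theorem 4.2

We use the time variable $\tau$. Let $V=\Lambda-K$, or $V=\Lambda_n-K$ for the approximations of Proposition 3.3. Since $f=0$, in both cases $V$ is $C^{1,2}$ in the interior for $\tau>0$, and
$$V_\tau=\tfrac12a^2V_{zz}+\beta m(KV_z-kV)+(2m-1)K_\tau,\qquad m=V^+/K.\tag{21}$$
On $\{V>0\}$ the equation and the initial datum are smooth, so $V$ is smooth there up to $\tau=0$.

The function $V$ is negative near the lateral sides; for $\Lambda$, this holds locally uniformly in $\tau>0$. By (21) and (L1), if $V\le0$ at some positive time, then $V\le0$ at all later times.

*Step 1: computations on $\{V>0\}$.* Use the coordinates $(k^2\tau,\zeta)$, where $\zeta=\log K$. Denote the corresponding derivatives by a dot and a prime. Put
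$$\alpha=\frac\beta k,\qquad c=\frac{K_\tau}{k^2K},\qquad v=\tfrac12+\alpha m-c,\qquad \mathcal L\chi=\dot\chi-\tfrac12\chi''-v\chi'.$$
Then $c'=-c$, and (21) gives
$$\mathcal Lm=-c(1-m),\qquad \mathcal Lm'=\alpha(m')^2+2cm'+c(1-m).\tag{22}$$
Since $1-m=KQ/\beta\ge K/\bar u$, condition (19) implies
$$c(1-m)\ge\frac{b_0}{k\bar u}\ge\frac98(\alpha+2).\tag{23}$$

Define $y$ and $\Theta$ by
$$V_z=km^2(1-y),\qquad \Theta=1-m(1-y).$$
As $V_z=k(m+m')$, we have $m'=-m\Theta$. Substitution in (22) gives
$$\mathcal Ly+2\Theta y'=R,\qquad R:=\frac{2cy}m-(\alpha+1-y)\Theta^2.\tag{24}$$
We have $R<0$ where $y=0$. By (23), $R>0$ where $y=1$.

Let $N=y'-2y(1-y)$. Differentiating (24), we find
$$\mathcal LN+2\Theta N'=\Sigma,\qquad \Sigma:=-2(y')^2+(v-2\Theta)'y'+R'-(2-4y)R.\tag{25}$$
At a point where $N=0$ we have $\Theta'=(1-\Theta)(\Theta+2y)$, and therefore
$$\Sigma=\frac{4cy^2}m+2\alpha\Theta(\Theta^2+y\Theta-3y)+2(1-y)\big[\Theta^3+3y\Theta^2-4y\Theta-4y^2(2-y-\Theta)\big].$$
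We claim that
$$\Sigma>0\quad\text{where }N=0\text{ and }0\le y\le1.\tag{26}$$
At such points $1-m\le\Theta\le1$. If $y=0$, then $\Sigma=2(\alpha+1)\Theta^3>0$. If $y>0$, use $m(1-y)=1-\Theta$ together with
$$\Theta^4-3y\Theta^2\ge-\tfrac94y^2,\qquad \Theta^4-4y\Theta^2\ge-4y^2.$$
With $x=1-\Theta$, these give
$$m\Theta\Sigma\ge y^2\Big[4c(1-m)-\tfrac92\alpha-8x(2-x^2)\Big].$$
On $[0,1]$ we have $8x(2-x^2)<9$. So (26) follows from (23).

*Step 2: the zeros of $V$.* Say that a time $\tau$ is *ordered* if $V^+(\tau,\cdot)$ is quasi-concave and $(y\vee0)\wedge1$ is nondecreasing on $\{V(\tau,\cdot)>0\}$. This property is preserved under local $C^1$ convergence in $z$.

Suppose that all times in $[0,\tau_1]$ are ordered, with $\tau_1>0$, and that $V(\tau_1,z_1)>0$ for some $z_1$. We show that $V_z\ne0$ at every zero of $V(\tau_1,\cdot)$.

Assume instead that $V=V_z=0$ at $(\tau_1,z_0)$. Quasi-concavity gives $V_{zz}\le0$ there, so $V_\tau<0$ by (21). For $\tau$ slightly below $\tau_1$, $V$ is thus positive at $z_0$ and $z_1$, and hence between them. It follows that $V(\tau_1,\cdot)\ge0$ between these points, and that $V_{zz}(\tau_1,z_0)=0$.

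Put $\chi=V_z-km^2$ if $z_1>z_0$, and $\chi=-V_z$ if $z_1<z_0$. There is $z_2$ between $z_0$ and $z_1$ with $\chi(\tau_1,z_2)>0$. In the first case this follows from Gronwall's lemma, and in the second from the mean value theorem. For small $\delta$, $\chi(\cdot,z_2)$ stays positive on $[\tau_1-\delta,\tau_1]$. As these times are ordered, $\chi\ge0$ on the whole rectangle between $z_0$ and $z_2$.

For $\tau<\tau_1$ this rectangle lies in $\{V>0\}$. There (22) gives, in the two cases respectively,
$$\mathcal L\chi=k(\alpha+1)(m')^2+2c\chi,\qquad \mathcal L\chi=(km+\chi)\Big(2c-\alpha m-\frac{\alpha\chi}k\Big).$$
By (23), $\mathcal L\chi\ge-C\chi$ in both cases. The operator $\mathcal L$ is uniformly parabolic with bounded coefficients. The strong maximum principle and Hopf's lemma, extended to $\tau_1$ by continuity, give $\chi(\tau_1,z)\ge c_1|z-z_0|$ near $z_0$ in the rectangle, with $c_1>0$. This contradicts $V=V_z=V_{zz}=0$ at $(\tau_1,z_0)$.

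*Step 3: all times are ordered for $\Lambda_n$.* Say that $\tau$ is *strictly ordered* if:

- $\{V(\tau,\cdot)>0\}$ is a nonempty interval;
- all zeros of $V(\tau,\cdot)$ are simple;
- $N>0$ wherever $V>0$ and $0\le y\le1$.

Such a time is ordered. The condition is open in $\tau$, because $|y|\to\infty$ at simple zeros of $V$.

For large $n$, time $0$ is strictly ordered. Indeed, $U_n-K$ is strictly concave and negative at the endpoints. It is positive somewhere, because $\beta(F-S)>kS$. Moreover, at $\tau=0$,
$$y=\frac{(1-m)^2}{m^2}\Big(1-\frac{\partial_zU_n}k\Big).$$
Since $\partial_z^2U_n<0$, we get $y'>2y\Theta/(1-m)\ge2y$ wherever $0\le y\le1$.

Suppose that all times in $[0,\tau_1)$ are strictly ordered. Then $\tau_1$ is ordered. If $V(\tau_1,\cdot)\le0$, all later times are trivially ordered. Otherwise the zeros are simple by Step 2, and it remains to check the condition on $N$.

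Suppose that $N\le0$ at a point with time $\tau_1$, $V>0$ and $0\le y\le1$. We show that at this point
$$N=N'=0,\qquad N''\ge0,\qquad \dot N\le0.\tag{27}$$
This contradicts (25) and (26).

If $0<y<1$, then $N\ge0$ in a backward neighbourhood of the point, and (27) follows.

Let $y=1$. Since $\tau_1$ is ordered, $y'\ge0$. Hence $y'=N=0$, and ordering also gives $y''\ge0$. By (24), $\dot y>0$. So $0<y<1$ at the same $\zeta$ and slightly earlier times. There $N>0$, and thus $\dot N\le0$. If $y''>0$, then $y>1$ at a nearby point on the left, also at slightly earlier times. This contradicts the ordering of those times. Thus $y''=0$, and the ordering of $\tau_1$ gives $y'''\ge0$. This proves (27).

The case $y=0$ is symmetric under $(\zeta,y)\mapsto(-\zeta,1-y)$, because $R<0$ there.

Hence $\tau_1$ is strictly ordered. By openness, all times in $[0,T]$ are ordered.

*Step 4: conclusion.* Letting $n\to\infty$, all times are ordered for $\Lambda$. So each $\mathcal B(t)$ is an interval. It is nonempty for $t$ near $T$, because $\Lambda=\overline\Lambda$ at $\tau=0$ and $\beta(F-S)>kS$. Once it is empty, it stays empty as $\tau$ increases.

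When it is nonempty, its endpoints lie in $(S,F)$ by Theorem 3.6, and they are simple zeros of $V$ by Step 2. The implicit function theorem shows that they are $C^1$ in $t$. $\square$
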